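# Efficient Exploration Is Impossible for Pooled Bradley–Terry Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash learning from human feedback (NLHF) is designed for feedback that no single reward explains, such as labels pooled from annotators who disagree. Nan et al. (2026) call an NLHF method sample efficient if its cost is not exponential in the inverse KL-regularization parameter $1/\beta$, and they give such methods for classes with a small exploration coefficient. We show that no method is sample efficient for anonymous Bradley–Terry annotators whose rewards are linear in $\mathrm{poly}(1/\beta)$ known features. First, two annotators with the same favorite response can force $\exp((1-\sqrt\varepsilon)/\beta)$ comparisons, up to polynomial factors, for duality gap $\varepsilon$. This exponent is optimal. Second, the cost remains exponential when all rewards lie in an arbitrarily short fixed interval, where every annotator's sigmoid is nearly linear. The construction adds $\mathrm{poly}(1/\beta)$ annotators, of total weight at most $\beta$, who cancel the information carried by the others. Finally, polynomially many comparisons suffice if each label comes with the identity of its annotator.

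## 1 Introduction

Language models are commonly aligned by fitting one Bradley–Terry (BT) reward to pairwise comparisons (Bradley and Terry, 1952). When the comparisons come from several people, the pooled preference need not be a BT model, even if each person is one. NLHF avoids this misspecification by seeking the equilibrium of a KL-regularized game whose payoff is the pooled preference (Munos et al., 2024).

In the online setting, a valuable response may have probability $e^{-\Theta(1/\beta)}$ under the reference policy, so passive sampling can miss it for exponentially long. Deliberate exploration removes this cost for a single BT annotator (Xie et al., 2025). Nan et al. (2026) extend the principle to general preferences with two algorithms, ENPO and BENPO. For a finite preference class $\mathcal P$, BENPO has regret $O(d_{\mathcal P}\log(T|\mathcal P|/\delta)/\beta)$, where $d_{\mathcal P}$ is an eluder coefficient. The exponential dependence disappears provided that $d_{\mathcal P}$ is small, as it is for one annotator with a bounded linear reward. For a pool of such annotators, one would hope for more: *can the coefficient be replaced by a polynomial in the number of annotators, the feature dimension and the reward range?*

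There are reasons to expect so. The pool has few parameters, and each member is easy to learn alone. Bounded rewards also keep the sigmoid away from saturation, which is the usual source of hardness in logistic bandits. We show that the answer is nevertheless no.

**Contributions.**

1. For two equally weighted annotators, with dimension and reward range $O(\beta^{-2})$, every algorithm needs $\frac{\beta^3}{150}e^{(1-\sqrt\varepsilon)/\beta}-1$ comparisons to reach gap $\varepsilon$ (Theorem 3.1). Drawing opponents from the reference policy attains the same exponent (Proposition 3.3), so deliberate exploration saves at most a polynomial factor.
2. For every fixed reward range $R>0$, a pool of $\mathrm{poly}(1/\beta)$ annotators forces $e^{\Omega(1/\beta)}$ comparisons for a constant gap. A large enough constant $R$ brings the exponent arbitrarily close to $1-\sqrt\varepsilon$ (Theorem 3.2). This is our main result.
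3. If labels carry annotator identities, the cost is polynomial in all parameters and independent of $\beta$ (Theorem 4.1). Identities are thus exponentially valuable, although the equilibrium depends only on the pooled preference.

**Related work.** The closest result is Proposition 3.2 of Nan et al. (2026), an $\Omega(e^{1/(4\beta)})$ lower bound for one algorithm, INPO, on an instance with three responses. Our bounds hold for all algorithms. Upper bounds for online NLHF use eluder-type coefficients (Ye et al., 2024; Wu et al., 2025) or bilinear structure (Lee et al., 2026). Wang et al. (2026) remove the coefficient at the price of a factor $e^{3/\beta}$. Hosseini et al. (2026) prove a coverage-based lower bound for inference-time alignment with an imperfect preference model.

Exponential lower bounds are known for steep logistic bandits (Dong et al., 2019) and for ReLU and leaky-ReLU networks (Dong et al., 2021). The global eluder dimension of logistic models can also be exponential in the norm bound (Bakhtiari et al., 2026). These results use a link that is nearly flat or non-smooth somewhere on its range. In Theorem 3.2 the link is analytic, and its slope can be kept arbitrarily close to $1/4$ throughout. Appendix A discusses heterogeneous feedback and credits the tools we use.

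## 2 Preliminaries and technical background

**Game-theoretic preference alignment.** We work with a single prompt, which only strengthens the lower bounds. Let $\mathcal Y$ be a finite response set, $\pi_{\rm ref}$ a reference policy with full support, and $\beta\in(0,1]$. A preference function satisfies $P(y\succ y')+P(y'\succ y)=1$. Write $A=P-\frac12$, extended bilinearly to measures, and $D(\pi)=\mathrm{KL}(\pi\|\pi_{\rm ref})$. The duality gap is

$$
\mathrm{gap}(\pi)=2\max_{\nu}\{A(\nu,\pi)-\beta D(\nu)+\beta D(\pi)\},\tag{1}
$$

where $\nu$ ranges over all policies. This is the gap used in the analysis of BENPO. It is convex in $\pi$.

**Pooled annotators.** Let $\sigma(x)=1/(1+e^{-x})$ and $h=\sigma-\frac12$. Given features $\phi:\mathcal Y\to\mathbb R^d$, the class $\mathcal P_{k,R}(\phi)$ consists of all

$$
P(y\succ y')=\sum_{i=1}^k w_i\,\sigma\big(r_i(y)-r_i(y')\big),\qquad r_i=\langle\theta_i,\phi(\cdot)\rangle .\tag{2}
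$$

Here $w$ is a probability vector, and each reward has *range* $\max r_i-\min r_i\le R$.

**Online exploration.** An *instance* is a tuple $(\mathcal Y,\pi_{\rm ref},\phi,k,R)$. The learner knows the instance and $\beta$. It adaptively chooses $T$ arbitrary pairs, observes a label $I\sim\mathrm{Bern}(P(y\succ y'))$ for each, and outputs any policy $\hat\pi$.

An instance *needs $T_0$ comparisons for gap $\varepsilon$* if every algorithm with $\mathbb E\,\mathrm{gap}(\hat\pi)\le\varepsilon$ for all $P\in\mathcal P_{k,R}(\phi)$ has $T\ge T_0$. Annotators are anonymous except in Section 4.

## 3 Anonymous annotators and sample complexity lower bounds

### 3.1 Two annotators suffice

**Theorem 3.1.** *For every $\beta\in(0,1]$ and $\varepsilon\in(0,1)$, there is an instance with $k=2$ and $d,R=O(\beta^{-2})$ that needs*

$$
\frac{\beta^3}{150}\exp\Big(\frac{1-\sqrt\varepsilon}{\beta}\Big)-1
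$$

*comparisons for gap $\varepsilon$. This holds even if the annotators are known to have equal weights and the same unique favorite response.*

The instance hides the favorite $v$ among exponentially many nearly orthogonal sign vectors. The two annotators rank the other vectors in opposite orders, so their votes cancel. A public ladder of responses, each better and rarer than the last, forces the learner to spend KL budget and raises the exponent to $1-\sqrt\varepsilon$.

Preference cycles play no role here. Since $\sigma(x)+\sigma(x')>1$ exactly when $x+x'>0$, the majority relation is the order given by the sum of the two rewards. The proof is in Appendix B.2.

### 3.2 Bounded rewards do not restore efficiency

Theorem 3.1 uses saturated sigmoids. Since guarantees for BT models often carry a factor $e^{O(R)}$ anyway, the more important regime is constant $R$.

**Theorem 3.2.**

*(i) For every $R>0$ there are $c,\varepsilon_0>0$ such that, for all sufficiently small $\beta$, some instance with range $R$ and $k,d\le\mathrm{poly}(1/\beta)$ needs $e^{c/\beta}$ comparisons for gap $\varepsilon_0$.*

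*(ii) For all $\varepsilon,\eta\in(0,1)$ there is $R$ such that, for all sufficiently small $\beta$, some instance with range $R$ and $k,d\le\mathrm{poly}(1/\beta)$ needs $\exp((1-\sqrt\varepsilon-\eta)/\beta)$ comparisons for gap $\varepsilon$.*

*In both parts, all but two annotators have total weight at most $\beta$. The polynomials may depend on the fixed constants.*

We outline part (i). Let $s(y)$ be the normalized inner product of $y$ with the hidden response $v$. Then $s(v)=1$, and $|s(y)|\le\gamma$ otherwise, where $\gamma$ is inverse polynomial in $1/\beta$.

Two main annotators have rewards proportional to $s$, with weighted average zero. The curvature of the sigmoid still gives $v$ a constant advantage. It also biases a comparison between two ordinary responses by about $z^3$, where $z=s(y)-s(y')$. This leak is only polynomially small, and we must cancel it without canceling the advantage of $v$.

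The polynomials $s(1-s)$ and $s(1-s)(1-2s)$ are $O(\gamma)$ on *every* response, including $v$. Their differences $p$ and $q$ across a pair satisfy

$$
z^4-z^2-2qz+3p^2=0.\tag{3}
$$

For small $p$ and $q$, ordinary pairs correspond to the roots near $0$, and pairs containing $v$ to the roots near $\pm1$. Dividing the leak by this quartic near $0$ expresses it as a power series in which every term contains $p$ or $q$.

Rewards of bounded range can magnify $p$ and $q$ by $1/\gamma$. Annotators with such rewards can therefore reproduce the negative of the series, to exponential accuracy, while having very small total weight. Appendices B.3 and B.4 give the proof.

### 3.3 The exponent is optimal

**Proposition 3.3.** *On every instance, an algorithm that draws one response of each pair from $\pi_{\rm ref}$ reaches expected gap $\varepsilon\in(0,1)$ with*

$$
\exp\Big(\frac{1-\sqrt\varepsilon}{\beta}\Big)\cdot\mathrm{poly}\big(k,d,\log(2+R),1/\beta,1/\varepsilon\big)
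$$

*comparisons.*

The proof, in Appendix C.1, uses only the covering number of the class. For fixed $\varepsilon$, the instance of Theorem 3.1 therefore has minimax sample complexity $e^{(1-\sqrt\varepsilon)/\beta}$ up to $\mathrm{poly}(1/\beta)$ factors.

**Discussion.** By convexity of the gap, the lower bounds also apply to regret. Suppose that an algorithm makes one comparison per round and deploys $\pi_1,\dots,\pi_T$. If $T$ is below the stated threshold for gap $\varepsilon$, then $\mathbb E\sum_t\mathrm{gap}(\pi_t)>\varepsilon T$ for some pool.

This is consistent with the guarantee for BENPO. Each hard instance contains a finite class with $\log|\mathcal P|\le1/\beta$ and $d_{\mathcal P}=\Omega(\min\{T,|\mathcal P|\})$, as Appendix B.5 verifies. The exponential dependence sits inside the coefficient, and no other algorithm or complexity measure can remove it.

## 4 Annotator identities and polynomial sample complexity

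Suppose now that each label is accompanied by the index $i\sim w$ of the annotator who produced it. The learner still cannot choose who answers.

**Theorem 4.1.** *With annotator identities, on every instance with $R\ge1$ and for every $\beta$, expected gap $\varepsilon\in(0,1)$ can be reached with $\widetilde O(k^3d^5R^2/\varepsilon^6)$ comparisons.*

**Discussion.** For one annotator, a near-tie certifies that two rewards are close, which is a linear constraint on $\theta_i$. The algorithm in Appendix C.2 collects such constraints until all responses fall into polynomially many clusters of nearly equal reward. Under anonymity, a tie may instead be a cancellation between annotators.

With identities, every instance in Section 3 is solved with $\mathrm{poly}(1/\beta,1/\varepsilon)$ comparisons. Taking $k=1$, where identities are vacuous, also shows that two is the smallest number of annotators for which Theorem 3.1 can hold.

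## 5 Conclusion

Sample-efficient exploration does not extend from one linear BT annotator to an anonymous pool. Either two annotators with a polynomial reward range, or polynomially many annotators with a constant range, make the cost exponential in $1/\beta$. Recording who gave each label makes it polynomial again.

Our instances use specially chosen finite feature sets, and the polynomial degrees in Theorem 3.2 are large. That theorem bounds the rewards themselves, not the product of the Euclidean norms of parameters and features. We leave open the case in which both $k$ and $R$ are constant.

## References

- S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz and C. Szepesvári. Eluder dimension: localise it! arXiv:2601.09825, 2026.
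- M. Baye, D. Kovenock and C. de Vries. The all-pay auction with complete information. *Economic Theory*, 1996.
- R. Bradley and M. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 1952.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- S. Chakraborty et al. MaxMin-RLHF: Alignment with diverse human preferences. *ICML*, 2024.
- K. Chidambaram, K. V. Seetharaman and V. Syrgkanis. Direct preference optimization with unobserved preference heterogeneity: The necessity of ternary preferences. Preprint, 2025.
- K. Dong, J. Yang and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.
- S. Dong, T. Ma and B. Van Roy. On the performance of Thompson sampling on logistic bandits. *COLT*, 2019.
- S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
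- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- P. Gölz, N. Haghtalab and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? *NeurIPS*, 2025.
- H. Hosseini, D. Mandal and D. Zhang. Inference-time Nash alignment. arXiv:2609.08082, 2026.
- D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- J. Lee, M. Hong, K.-S. Jun, C. Yun and S.-Y. Yun. Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116, 2026.
- R. Munos et al. Nash learning from human feedback. *ICML*, 2024.
- T. Nan, X. Li, C. Kroer and T. Lin. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
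- Z. Wang, H. Hong and H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.
- D. Wu, C. Shi, J. Yang and C. Shen. Greedy sampling is provably efficient for RLHF. *NeurIPS*, 2025.
- T. Xie et al. Exploratory preference optimization: Harnessing implicit $Q^\star$-approximation for sample-efficient RLHF. *ICLR*, 2025.
- C. Ye et al. Online iterative reinforcement learning from human feedback with general preference model. *NeurIPS*, 2024.

# Appendices

## A Further related work

**Heterogeneous feedback.** Mixtures of BT annotators are a common model in pluralistic alignment (Chakraborty et al., 2024). Known obstacles concern quantities that pooled labels do not determine, such as individual preferences or average utility (Chidambaram et al., 2025; Gölz et al., 2025; Aiyer and Shao, 2026). Our target is fully determined by the pooled labels. The obstacle is the cost of finding it.

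**Techniques.** Hiding a response among nearly orthogonal vectors is a standard device (Du et al., 2020). The ladder follows the uniform-bid equilibrium of an all-pay auction (Baye et al., 1996), with KL cost as the bid. Appendix B.4 uses Hermite's contour formula for polynomial division. It also uses the classical idea of obtaining monomials by differentiating a ridge function in its weights (Pinkus, 1999).

Appendix C.1 is a reduction to online regression in the style of Foster and Rakhlin (2020), with the sampling scheme of Wu et al. (2025). Appendix C.2 uses the determinant-doubling argument of Awerbuch and Kleinberg (2008), and is related to inference from comparison queries (Kane et al., 2017).

## B Proofs of the lower bounds

### B.1 Problem setup

All instances have the form $\mathcal Y=H\cup\{1,\dots,L-1\}$, where $|H|=N$. We call $1,\dots,L-1$ *rungs*. The public level $\ell$ equals $0$ on $H$ and $j$ on rung $j$. For $v\in H$, the true level $\ell_v$ agrees with $\ell$ except that $\ell_v(v)=L$. Let $S(x)$ equal $1$, $\frac12$ or $0$ according as $x>0$, $x=0$ or $x<0$.

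**Lemma B.1.** *If $N\ge2$, $\gamma\in(0,1)$ and $n\ge4\gamma^{-2}\log N$, there is a set $H\subset\{\pm1\}^n$ of size $N$ with $|\langle y,y'\rangle|\le\gamma n$ for all distinct $y,y'\in H$.*

*Proof.* Draw $N$ uniform vectors. By Hoeffding's inequality, the probability that some pair fails is less than $N^2e^{-\gamma^2n/2}\le1$. ∎

**Lemma B.2.** *Let $P_0$ and $(P_v)_{v\in H}$ be preference functions with $|P_v-P_0|\le1/N$ on all pairs avoiding $v$. Every algorithm with $T$ comparisons satisfies*

$$
\frac1N\sum_{v\in H}\mathbb E_v[\hat\pi(v)]\le\frac{3T+1}{N}.
$$

*Proof.* Couple the runs under $P_0$ and $P_v$ through the same internal randomness and the same uniform variables for generating labels. They can differ only if the $P_0$-run queries $v$, or if the labels disagree on one of its queries avoiding $v$. The latter has probability at most $T/N$. Hence

$$
\mathbb E_v[\hat\pi(v)]\le\mathbb E_0[\hat\pi(v)]+\Pr\nolimits_0(v\text{ is queried})+T/N.
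$$

Summed over $v$, the right side is at most $1+2T+T$. ∎

**Lemma B.3.** *Let $a\in(0,1)$, let $b=(1-a)/L\le a$, and suppose that $2\le N\le b\,e^{(1-a-b/2)/\beta}$. Let $\pi_{\rm ref}$ give mass $e^{-jb/\beta}/Z$ to public level $j\in\{0,\dots,L-1\}$, uniformly within $H$, where $Z$ normalizes. If*

$$
|P(y\succ y')-S(\ell_v(y)-\ell_v(y'))|\le\delta
$$

*for all pairs, then every policy satisfies $\mathrm{gap}(\pi)\ge a^2-2\pi(v)-2\delta$.*

*Proof.* Let $\nu$ put mass $a$ on $v$, mass $b$ on each rung, and mass $b$ uniformly on $H\setminus\{v\}$. Then

$$
P(y\succ\nu)\le b\big(\ell(y)+\tfrac12\big)+\mathbf 1\{y=v\}+\delta.
$$

The Gibbs variational inequality gives

$$
\mathbb E_\pi[b\ell]-\beta D(\pi)\le\beta\log\mathbb E_{\pi_{\rm ref}}e^{b\ell/\beta}=\beta\log(L/Z).
$$

Since $A(\nu,\pi)=\frac12-P(\pi\succ\nu)$, it follows that

$$
A(\nu,\pi)+\beta D(\pi)\ge\tfrac{1-b}{2}-\beta\log(L/Z)-\pi(v)-\delta .
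$$

Directly from the definition of $\nu$,

$$
D(\nu)=\log Z+a\log(aN)+(1-a)\log b+\frac{(1-a)(1-a-b)}{2\beta}+b\log\frac N{N-1}.
$$

Using $L=(1-a)/b$, we obtain

$$
\tfrac12\mathrm{gap}(\pi)+\pi(v)+\delta\ge a-\frac{a^2}2-\frac{ab}2-\beta\Big[\log(1-a)+a\log\frac{aN}b+b\log\frac N{N-1}\Big].
$$

We have $\log(1-a)\le-a\le-b$ and $\log\frac N{N-1}\le1$. The bracket is therefore at most $a\log(N/b)\le a(1-a-b/2)/\beta$, so the right side is at least $a^2/2$. ∎

### B.2 Proof of Theorem 3.1

Set

$$
L=\lfloor(1-\sqrt\varepsilon)/\beta\rfloor-1,\qquad b=\beta,\qquad a=1-L\beta,\qquad N=\lfloor\beta e^{L-1/2}\rfloor .
$$

If $N<2$, the claimed bound is negative and there is nothing to prove. Otherwise $L\ge2$ and $\sqrt\varepsilon+\beta\le a<1$. The parameters then satisfy the conditions of Lemma B.3, and we use its reference policy.

Take $n=\lceil64/\beta\rceil$, so that $n\ge64\log N$ and $n\ge L$. Obtain $H$ from Lemma B.1 with $\gamma=1/4$. Define $\phi(y)=(y,y\otimes y,0)$ on $H$ and $\phi(j)=(0,0,2n+j)$ on the rungs. For $v\in H$, let $P_v$ pool, with equal weights, the two linear rewards

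$$
r_\pm(y)=\frac1\beta\Big(\frac8n\langle v,y\rangle^2\pm5\langle v,y\rangle\Big)\quad(y\in H),\qquad r_\pm(j)=\frac{2n+j}\beta .
$$

On $|x|\le n/4$, the function $8x^2/n+5x$ has slope at least $1$, and $8x^2/n-5x$ has slope at most $-1$. Both are bounded there by $7n/4$ in absolute value. At $x=n$ they equal $13n$ and $3n$.

Thus both rewards have range at most $15n/\beta$. Both rank $v$ above the rungs and the rungs above $H\setminus\{v\}$, with differences of at least $1/\beta$ between distinct levels.

Inner products are integers. So for a pair in $H\setminus\{v\}$, the two reward differences either both vanish, or have opposite signs and magnitude at least $1/\beta$. Since $\sigma(-1/\beta)\le e^{-1/\beta}\le1/N$, all pairs satisfy

$$
|P_v(y\succ y')-S(\ell_v(y)-\ell_v(y'))|\le1/N.
$$

Apply Lemma B.2 with $P_0(y\succ y')=S(\ell(y)-\ell(y'))$, and Lemma B.3 with $\delta=1/N$. The expected gap, averaged over $v$, is at least

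$$
a^2-\frac{6T+4}N\ge\varepsilon+\beta^2-\frac{6(T+1)}N .
$$

Expected gap $\varepsilon$ therefore requires $T+1\ge\beta^2N/6$. Finally,

$$
N\ge\tfrac12\beta e^{L-1/2}\ge\frac{\beta e^{(1-\sqrt\varepsilon)/\beta}}{2e^{5/2}},
$$

and $12e^{5/2}<150$. ∎

### B.3 Proof of Theorem 3.2

**Proof strategy.** We design a game on the levels $0,\dots,L$, then show that a pool can realize it while hiding which response has level $L$.

A *template* for range $R$ consists of weights $w_1+w_2=1$ and rewards $\rho_1,\rho_2:\{0,\dots,L\}\to\mathbb R$, each of range strictly less than $R$, such that

$$
\rho_1(0)=\rho_2(0)=0,\qquad w_1\rho_1(L)+w_2\rho_2(L)=0.\tag{4}
$$

Write $A_\circ(j,j')=\sum_iw_ih(\rho_i(j)-\rho_i(j'))$.

**Proposition B.4.** *Fix $R$ and a template. There is a constant $C$ with the following property. For all sufficiently large $N$, there are features $\phi$ on $\mathcal Y$, a preference function $P_0$ equal to $\frac12$ on $H\times H$, and $P_v\in\mathcal P_{k,R}(\phi)$ for $v\in H$, such that $k,d\le(\log N)^C$ and:*

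*(a) $|P_v-P_0|\le1/N$ on pairs avoiding $v$;*

*(b) $|A_v(y,y')-A_\circ(\ell_v(y),\ell_v(y'))|\le C/\log^2N$ on all pairs;*

*(c) all but two annotators have total weight at most $C/\log^2N$.*

We prove the proposition in Appendix B.4. In both applications below, $\log N=\Theta(1/\beta)$. This gives $k,d\le\mathrm{poly}(1/\beta)$ and, for small $\beta$, the claim about weights.

*Proof of part (i).* Take $L=1$, $w=(\frac23,\frac13)$, $\rho_1(1)=R/4$ and $\rho_2(1)=-R/2$. Strict concavity of $h$ on $[0,\infty)$ gives

$$
\kappa:=A_\circ(1,0)=\tfrac23h(R/4)-\tfrac13h(R/2)>0.
$$

Let $N=\lfloor e^{\kappa/(4\beta)}\rfloor$, and let $\pi_{\rm ref}$ be uniform on $\mathcal Y=H$. For small $\beta$, property (b) gives $A_v(v,y)\ge\kappa/2$ for all $y\ne v$. Taking $\nu$ in (1) to be the point mass at $v$,

$$
\mathrm{gap}(\pi)\ge\kappa(1-\pi(v))-2\beta\log N\ge\kappa/2-\kappa\pi(v).
$$

By (a) and Lemma B.2, expected gap $\kappa/4$ requires $3T+1\ge N/4$. Take $\varepsilon_0=\kappa/4$ and $c=\kappa/5$. ∎

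*Proof of part (ii).* Decreasing $\eta$ only strengthens the claim, so assume $\sqrt\varepsilon+\eta<1$. Set $a=\sqrt\varepsilon+\eta/2$, and choose $L$ with $b=(1-a)/L\le\eta/2$. Put $\delta=(a^2-\varepsilon)/4$ and $G=\log(3/\delta)$.

Use the weights $w_2=\delta/3$ and $w_1=1-w_2$. Let $\rho_1(j)=Gj$. Let $\rho_2(j)=0$ for $j<L$, and $\rho_2(L)=-w_1GL/w_2$. This is a template for $R=GL/w_2$, and

$$
|\tfrac12+A_\circ(j,j')-S(j-j')|\le e^{-G}+w_2=2\delta/3.
$$

Take $N=\lfloor be^{(1-a-b/2)/\beta}\rfloor$ and the reference policy of Lemma B.3. For small $\beta$, property (b) shows that each $P_v$ satisfies that lemma with this $\delta$. By (a) and Lemma B.2, the average expected gap is at least

$$
a^2-2\delta-\frac{6T+2}N=\varepsilon+2\delta-\frac{6T+2}N.
$$

Expected gap $\varepsilon$ therefore requires $3T+1\ge\delta N$. Since $1-a-b/2\ge1-\sqrt\varepsilon-3\eta/4$, the claim follows for small $\beta$. ∎

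### B.4 Proof of Proposition B.4

Constants $C$ depend only on $R$ and the template and may change between lines. Throughout, $N$ is sufficiently large. Set

$$
m=\lceil\log_2N\rceil,\qquad\gamma=m^{-(4L+6)},\qquad n=\lceil4\gamma^{-2}\log N\rceil .
$$

Obtain $H$ from Lemma B.1. Define $\phi(y)=(y,y^{\otimes2},y^{\otimes3},0)$ on $H$, and $\phi(j)=(0,0,0,\mathbf e_j)$ on the rungs, with $\mathbf e_j$ the standard basis of $\mathbb R^{L-1}$. Then $d\le(\log N)^C$.

Fix $v\in H$. Let $s(y)=\langle v,y\rangle/n$ on $H$, and $s(j)=0$ on the rungs. Thus $s(v)=1$, and $|s|\le\gamma$ elsewhere. The functions $s,s^2,s^3$ are linear in $\phi$, as is every function of $\ell$ that vanishes at $\ell=0$.

**Step 1: the two main annotators.** Give them the rewards

$$
r_i(y)=\rho_i(L)s(y)+\rho_i(\ell(y)).
$$

Since $|r_i(y)-\rho_i(\ell_v(y))|\le C\gamma$, their ranges are at most $R$. Let $\bar A(y,y')=\sum_iw_ih(r_i(y)-r_i(y'))$. On pairs avoiding $v$, define the *leak*

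$$
E(y,y')=\bar A(y,y')-A_\circ(\ell(y),\ell(y')).
$$

It is antisymmetric.

**Step 2: a power series for the leak.** Let $f_1(s)=s(1-s)$ and $f_2(s)=s(1-s)(1-2s)$. Both vanish at $s=1$, so $|f_1(s(y))|$ and $|f_2(s(y))|$ are at most $2\gamma$ for *all* $y\in\mathcal Y$. For a pair $(y,y')$, write $s=s(y)$ and $s'=s(y')$, and set

$$
z=s-s',\qquad e=\ell(y)-\ell(y'),\qquad p=f_1(s)-f_1(s'),\qquad q=f_2(s)-f_2(s').
$$

With $x=1-s-s'$, expansion gives $p=zx$ and $2q=z(z^2+3x^2-1)$. This proves (3). In other words, $Q(z)=0$ for

$$
Q(\zeta)=\zeta^4-\zeta^2-2q\zeta+3p^2.
$$

We claim that there are functions $E_e(z,p,q)$, for integers $|e|\le L-1$, with three properties:

- They depend only on the template, and are polynomials of degree at most $3$ in $z$ with coefficients holomorphic near $(p,q)=(0,0)$.
- They vanish when $p=q=0$.
- $E(y,y')=E_e(z,p,q)$ on every pair avoiding $v$.

*Both responses in $H$.* Here $e=0$ and $E=g(z)$, where $g(z)=\sum_iw_ih(\rho_i(L)z)$. By (4), $g(0)=g'(0)=0$. Choose $r\in(0,\frac12]$ so that $g$ is holomorphic near the disc $|\zeta|\le r$.

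On the circle $|\zeta|=r$ we have $|\zeta^4-\zeta^2|\ge3r^2/4$. Hence $Q$ has no zero on that circle for complex $(p,q)$ near the origin. Define

$$
E_0(z,p,q)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\frac{g(\zeta)}{Q(\zeta)}\cdot\frac{Q(\zeta)-Q(z)}{\zeta-z}\,d\zeta .
$$

The second factor is a polynomial of degree $3$ in $z$, which gives the first property. When $p=q=0$, the first factor is $g(\zeta)/(\zeta^2(\zeta^2-1))$. This is holomorphic in the disc, so the integral vanishes. For an actual pair, $Q(z)=0$ and $|z|\le2\gamma<r$. The integrand is then $g(\zeta)/(\zeta-z)$, and Cauchy's formula gives $E_0=g(z)$.

*One response in $H$.* If $y\in H$ and $y'=j$, then $e=-j$, $p=f_1(s)$ and

$$
E=\sum_iw_i\big[h(\rho_i(L)s-\rho_i(j))-h(-\rho_i(j))\big].
$$

Since $|s|\le\gamma$, we have $s=(1-\sqrt{1-4p})/2$. Substitution expresses $E$ as a function $E_{-j}(p)$, holomorphic near $0$ and vanishing at $0$. The reversed pair is covered by $E_j(p)=-E_{-j}(-p)$.

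*Two rungs.* Here $E=0$ and $p=q=0$, so $E=E_e(z,p,q)$ holds automatically. This proves the claim.

Combine the $E_e$ by Lagrange interpolation in $e$, which has degree at most $2L-2$, and expand in $(p,q)$. For a multi-index $\alpha\in\mathbb Z_{\ge0}^4$, write $j(\alpha)=\alpha_3+\alpha_4$. Cauchy's estimates give, on pairs avoiding $v$,

$$
E=\sum_\alpha b_\alpha z^{\alpha_1}e^{\alpha_2}p^{\alpha_3}q^{\alpha_4},\qquad|b_\alpha|\le C^{j(\alpha)}.
$$

Only indices with $\alpha_1+\alpha_2\le2L+1$ and $j(\alpha)\ge1$ occur. Taking real parts, we may assume that the $b_\alpha$ are real.

**Step 3: magnification.** Let $\tau=\min\{R,1\}/(L+9)$ and

$$
\psi(y)=\tau\Big(s(y),\ \ell(y),\ \frac{f_1(s(y))}\gamma,\ \frac{f_2(s(y))}\gamma\Big),\qquad X=\psi(y)-\psi(y').
$$

Then $\|X\|_1\le\min\{R,1\}$ for all pairs, including those containing $v$. For every $t\in[-1,1]^4$, the function $\langle t,\psi\rangle$ is therefore a linear reward of range at most $R$.

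In these variables $E=\sum_\alpha B_\alpha X^\alpha$, with $|B_\alpha|\le(C\gamma)^{j(\alpha)}$. Swapping the responses negates both $E$ and $X$, so we may discard the terms of even degree. At most $C^j$ indices have $j(\alpha)=j$, and $|\alpha|>m$ implies $j(\alpha)\ge m-2L$. Hence, on pairs avoiding $v$,

$$
\Big|E-\sum_{|\alpha|\le m,\ |\alpha|\text{ odd}}B_\alpha X^\alpha\Big|\le\sum_{j\ge m-2L}(C\gamma)^j\le2^{-m}.\tag{5}
$$

**Step 4: the canceling annotators.** The expansion $h(x)=\sum_{l\ge0}2x/(x^2+(2l+1)^2\pi^2)$ shows that, for odd $j$,

$$
2\pi^{-j-1}\le\frac{|h^{(j)}(0)|}{j!}\le\frac{\pi^{1-j}}4 .
$$

Thus $|h^{(j)}(0)|\ge1/9$ for every odd $j$. Also, the degree-$m$ Taylor polynomial $h_m$ satisfies $|h-h_m|\le2^{-m}$ on $[-1,1]$.

Consider real polynomials $f(t)$ of degree at most $m$ in four variables, with the supremum norm on $[-1,1]^4$. Define

$$
\mathcal Lf=\sum_{|\alpha|\le m,\ |\alpha|\text{ odd}}B_\alpha\,\frac{\partial^\alpha f(0)}{h^{(|\alpha|)}(0)}.
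$$

For $f(t)=h_m(\langle t,X\rangle)$, the value $\mathcal Lf$ is exactly the finite sum in (5).

Markov's inequality states that $\|f'\|_\infty\le m^2\|f\|_\infty$ on $[-1,1]$ for univariate polynomials of degree at most $m$. Applied coordinatewise, it gives $|\partial^\alpha f(0)|\le m^{2|\alpha|}\|f\|_\infty$. Since $|\alpha|\le2L+1+j(\alpha)$,

$$
\Lambda:=\|\mathcal L\|\le9m^{4L+2}\sum_{j\ge1}(C\gamma m^2)^j\le Cm^{4L+4}\gamma=C/m^2.
$$

The unit ball of the dual space is the convex hull of the signed point evaluations. By Carathéodory's theorem, we can write

$$
-\mathcal Lf=\sum_{l=1}^Kc_l\varsigma_lf(t_l),\qquad K\le\binom{m+4}4+1,
$$

with $t_l\in[-1,1]^4$, $\varsigma_l\in\{\pm1\}$, $c_l\ge0$ and $\sum_lc_l=\Lambda$. Because $h_m$ is odd, we may absorb each sign $\varsigma_l$ into $t_l$ when $f(t)=h_m(\langle t,X\rangle)$. Together with (5), this gives

$$
\Big|E+\sum_lc_l\,h(\langle t_l,X\rangle)\Big|\le(1+\Lambda)2^{-m}\tag{6}
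$$

on pairs avoiding $v$.

**Step 5: the pool.** Add annotators with rewards $\langle t_l,\psi\rangle$ and weights $c_l$, and divide all weights by $1+\Lambda$. Thus

$$
A_v=\frac{\bar A+\sum_lc_l\,h(\langle t_l,X\rangle)}{1+\Lambda},\qquad A_0(y,y')=\frac{A_\circ(\ell(y),\ell(y'))}{1+\Lambda}.
$$

The coefficients $B_\alpha$ do not depend on $v$, so neither do $\Lambda$ and $A_0$.

Property (a) follows from (6) and $2^{-m}\le1/N$. On all pairs, $|A_v-\bar A|\le\Lambda$ and $|\bar A(y,y')-A_\circ(\ell_v(y),\ell_v(y'))|\le C\gamma$, which gives (b). The added annotators have total weight at most $\Lambda$, which gives (c). Finally, $k=K+2=O(m^4)$. ∎

### B.5 The eluder coefficient

For $\lambda\in(0,1]$, Nan et al. (2026) define $d_{\mathcal P}$ as the supremum, over sequences of pairs $z_1,\dots,z_T$, of

$$
\sum_{t=1}^T\min\Big\{1,\ \sup_{P,P'\in\mathcal P}\frac{(P-P')^2(z_t)}{\lambda+\sum_{s<t}(P-P')^2(z_s)}\Big\}.
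$$

Take $\mathcal P=\{P_v:v\in H\}$ from any construction above, with $\beta$ small and $H=\{v_1,\dots,v_N\}$. For $t\le N-2$, choose $z_t=(v_t,v_N)$, $P=P_{v_t}$ and $P'=P_{v_{N-1}}$.

The numerator is at least a positive constant. Earlier pairs avoid both hidden responses, so the denominator is at most $1+N(2/N)^2\le2$. Hence $d_{\mathcal P}=\Omega(\min\{T,N\})$.

## C Proofs of the upper bounds

### C.1 Proof of Proposition 3.3

Let $\mathcal P$ be a finite class of preference functions containing one within $\xi$ of the true $P$ in supremum norm. Fix $a\in[0,1]$ and set $\Gamma=e^{1+(1-a)/\beta}$.

For a nonnegative measure $\mu$ of mass $1-\alpha\le1$, let $K(\mu)=(1-\alpha)D(\mu/(1-\alpha))$, with $K(0)=0$. As the perspective of $D$, this function is convex.

**Algorithm.** In round $t$:

1. Let $\hat P_t$ be the average of $\mathcal P$ with weights proportional to $\exp(-\frac12\cdot\text{past squared loss})$.
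2. Choose $\pi_t$ to minimize $\max_\mu\Phi_t(\mu,\pi)$, where
$$
\Phi_t(\mu,\pi)=\alpha\big(a-\tfrac12\big)+\hat A_t(\mu,\pi)-\beta K(\mu)+\beta D(\pi).
$$
3. Compare $y\sim\pi_{\rm ref}$ with an independent $y'\sim\pi_t$.

The output is the average $\bar\pi$ of the iterates. The missing mass $\alpha$ stands for an unseen response that always wins and has regularization cost $1-a$.

**Value of the auxiliary game.** Against $\mu$, play $\pi=\mu+\alpha\pi_{\rm ref}$. Antisymmetry gives $\hat A_t(\mu,\pi)\le\alpha(1-\alpha)/2$, and convexity gives $D(\pi)\le K(\mu)$. Thus

$$
\Phi_t(\mu,\pi)\le\alpha a-\alpha^2/2\le a^2/2.
$$

The function $\Phi_t$ is continuous and concave–convex on compact convex sets. By the minimax theorem, $\max_\mu\Phi_t(\mu,\pi_t)\le a^2/2$.

**The true gap.** Given an opponent $\nu$, let $\mu$ be its restriction to $\{\nu\le\Gamma\pi_{\rm ref}\}$. Then $A(\nu,\pi_t)\le\alpha/2+A(\mu,\pi_t)$, and

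$$
D(\nu)\ge\alpha\log\Gamma+K(\mu)+(1-\alpha)\log(1-\alpha)\ge\alpha(1-a)/\beta+K(\mu).
$$

The expression maximized in (1) is therefore at most $\Phi_t(\mu,\pi_t)+(A-\hat A_t)(\mu,\pi_t)$. Since $\mu\le\Gamma\pi_{\rm ref}$, the Cauchy–Schwarz inequality gives

$$
\mathrm{gap}(\pi_t)\le a^2+2\sqrt{\Gamma\,\mathbb E_{\pi_{\rm ref}\times\pi_t}(P-\hat P_t)^2}.
$$

The square loss on $[0,1]$ is $\frac12$-exp-concave, so the forecaster in step 1 has regret at most $2\log|\mathcal P|$ (Cesa-Bianchi and Lugosi, 2006, Theorem 3.2). Taking expectations, the squared errors above sum to at most $2\log|\mathcal P|+T\xi^2$. Convexity of the gap and Jensen's inequality yield

$$
\mathbb E\,\mathrm{gap}(\bar\pi)\le a^2+2\sqrt{\Gamma\big(2\log|\mathcal P|/T+\xi^2\big)}.
$$

**Parameters.** Choose $a=\max\{\sqrt\varepsilon-\beta,0\}$. Then $\varepsilon-a^2\ge\beta\varepsilon$ and $\Gamma\le e^{2+(1-\sqrt\varepsilon)/\beta}$. It suffices to take $\xi^2=\beta^2\varepsilon^2/(8\Gamma)$ and $T\ge16\Gamma\log|\mathcal P|/(\beta\varepsilon)^2$.

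The admissible rewards, modulo constants, form a ball of radius $R$ for the range norm in dimension at most $d$. Volumetric $\xi$-nets for this ball and for the weights in $\ell_1$ give a class with $\log|\mathcal P|=O(kd\log(2+(R+1)/\xi))$. This completes the proof. ∎

### C.2 Proof of Theorem 4.1

Restricting to a subspace, assume that the feature differences $\phi(y)-\phi(y')$ span $\mathbb R^d$. Set

$$
\xi=\varepsilon/8,\qquad\tau=\frac\xi{2d},\qquad M=\Big\lceil\frac{5R}{2\tau}\Big\rceil,\qquad\zeta=\frac{\tau\xi}{20k}.
$$

Let $F_i(y,y')=w_ih(r_i(y)-r_i(y'))$, so that $A=\sum_iF_i$. This quantity is the mean of the observable variable $\mathbf 1\{i\text{ answers}\}(I-\frac12)$. To *measure* a pair means to estimate $F_i$ on it from fresh comparisons. We use $\hat F_i(y',y)=-\hat F_i(y,y')$ and $\hat F_i(y,y)=0$.

**Algorithm.** For each annotator $i$, choose $d$ feature differences with maximal absolute determinant. Multiply them by $\tau/R$ to form the columns of a matrix $B$. Define the distance between $y$ and $y'$ as $\|B^{-1}(\phi(y)-\phi(y'))\|_\infty$, and repeat:

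1. Greedily collect responses at pairwise distance greater than $2$, until there are $M+1$ or none can be added. Measure all pairs among them.
2. If there are at most $M$, stop. Map every response $y$ to a collected response $c_i(y)$ within distance $2$.
3. Otherwise take the pair with the smallest $|\hat F_i|$. Its feature difference has a coordinate exceeding $2$ in absolute value in the basis $B$. Replace that column by the difference.

Let $\hat A(y,y')=\sum_i\hat F_i(c_i(y),c_i(y'))$, clipped to $[-\frac12,\frac12]$. Output the regularized equilibrium $\hat\pi$ of $\hat A$.

**Number of comparisons.** Each replacement at least doubles $|\det B|$. Every column is a feature difference or a shrunken one, so $|\det B|$ never exceeds $(R/\tau)^d$ times its initial value. There are therefore at most

$$
k\big(d\log_2(R/\tau)+1\big)(M+1)^2
$$

measurements. By Hoeffding's inequality, $\widetilde O(\zeta^{-2})$ comparisons per measurement make all of them accurate to $\zeta$ with probability at least $1-\xi$. The total is $\widetilde O(k^3d^5R^2/\varepsilon^6)$.

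**Accuracy.** Assume that all measurements are accurate, and first let $w_i\ge\xi/k$. We claim that $|\langle\theta_i,b\rangle|\le\tau$ for every column $b$ of $B$. This holds initially.

Among $M+1$ responses, two have rewards within $R/M$. Since $h$ is $\frac14$-Lipschitz, that pair has $|F_i|\le w_i\tau/10$. The selected pair therefore has

$$
|F_i|\le w_i\tau/10+2\zeta\le w_i\tau/5.
$$

By concavity, $h(\tau)\ge\tau h(1)>\tau/5$. So the selected pair has reward difference below $\tau$ in absolute value, which proves the claim.

At termination, $|r_i(y)-r_i(c_i(y))|\le2d\tau=\xi$. Replacing both responses by their representatives thus changes $F_i$ by at most $w_i\xi/2$. If instead $w_i<\xi/k$, the change is trivially at most $\xi/k$. Consequently,

$$
\|A-\hat A\|_\infty\le\xi/2+\xi+k\zeta\le2\xi.
$$

Since $\hat\pi$ has gap zero for $\hat A$, equation (1) gives $\mathrm{gap}(\hat\pi)\le2\|A-\hat A\|_\infty$. This is at most $4\xi$ when the measurements are accurate, and at most $2$ always. Hence $\mathbb E\,\mathrm{gap}(\hat\pi)\le6\xi<\varepsilon$. ∎
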